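\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\hA}{\widehat{A}_1}
\newcommand{\hG}{\widehat{G}_1}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hR}{\widehat{R}}
\DeclareMathOperator{\diag}{diag}

\title{A scalar proof of the perturbation bounds\\ for preconditioned Cholesky-QR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-norm perturbation theorem of Garrison and Ipsen
for preconditioned Cholesky-QR, with its hypothesis and constants unchanged.
The proof applies the computed matrices to a single vector and compares the
lengths of four images. This reduces the analysis of the Gram matrix, the
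Cholesky factor and the orthonormal factor to two estimates for a difference of
squares. The same four lengths also yield the exact worst case for the
condition number of the Cholesky factor and for the deviation from orthonormality.
\end{abstract}

\section{Introduction}
Given $A\in\real^{m\times n}$ of rank $n$ and a nonsingular
$R_s\in\real^{n\times n}$, preconditioned Cholesky-QR obtains a thin QR
factorization of $A$ from the Gram matrix of $A_1=AR_s^{-1}$.
The main theorem of Garrison and Ipsen \cite[Theorem 3.1]{GI} allows an error in
each operation of this algorithm. It gives a condition that excludes breakdown,
and it bounds the condition number of the computed Cholesky factor, the
deviation from orthonormality, and the residual. We show that most of the matrix
analysis behind this theorem can be replaced by arithmetic with four real numbers.

\subsection{Contributions}
\begin{enumerate}
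\item We prove all of \cite[Theorem 3.1]{GI} in three short steps, without
lemmas and without citing any perturbation result.
\item The proof expands no perturbed Gram matrix, and it needs neither Weyl's
theorem nor a congruence with the inverse Cholesky factor. One scalar estimate,
used twice, produces the two main constants $\gamma_1$ and $\gamma_2$.
\item As a by-product, the scalar inequalities give smaller bounds under a
weaker hypothesis. This hypothesis and two of the three bounds are best possible.
\end{enumerate}

\subsection{Existing work}
Two kinds of argument are relevant.

\paragraph{Matrix expansions.}
The proof in \cite[Section 3.3]{GI} has eight steps. It expands two perturbed
Gram matrices, applies Weyl's theorem to the first, and transforms the second
with the inverse of the computed Cholesky factor. The roundoff analyses
\cite{YNYF,FKNYY} follow a similar plan. Randomized preconditioners are analyzed
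under other error models in \cite{Bal,HSBY,BMM}. We know of no other proof of
\cite[Theorem 3.1]{GI}.

We retain two elementary ingredients of \cite{GI}: the forward error bound for
the preconditioned matrix, and the identity for the residual. The qualitative
improvements in Section~\ref{s_worst} also have precedents. That the error in the
triangular solve is amplified only linearly by the condition number underlies
mixed precision Cholesky-QR \cite{YTD}. Residuals are estimated through the norm
of the computed orthonormal factor in \cite{FKNYY} and \cite[Section 3.4.2]{GF}.

\paragraph{Quotients of lengths.}
It is standard in sketching to bound the singular values of $AR^{-1}$ through
the quotients $\|Ax\|/\|Rx\|$; see, for instance, \cite[Section 3]{BMM}.
Liu and Fasi \cite[Theorem 2 and Appendix B]{LF} use such quotients to bound
condition numbers after mixed precision preconditioning. We borrow this device
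and apply it to all errors in the Cholesky-QR stage at once, including the error
in the triangular solve.

\subsection{Overview}
Section~\ref{s_pre} states the theorem and proves it; the entire proof is in
Section~\ref{s_proof}. Section~\ref{s_worst}, on which that proof does not
depend, determines the worst case.

\subsection{Notation}
All norms are two-norms. A matrix $M$ of full column rank has left inverse
$M^{\dagger}=(M^TM)^{-1}M^T$ and condition number
$\kappa(M)\equiv\|M\|\|M^{\dagger}\|$. Apart from the triangle inequality and
submultiplicativity, we use only the textbook formulas
\begin{equation}\label{e_facts}
\kappa(M)=\frac{\max_{\|y\|=1}\|My\|}{\min_{\|y\|=1}\|My\|},
\qquad
\|I-M^TM\|=\max_{\|y\|=1}\bigl|1-\|My\|^2\bigr|.
\end{equation}
The second holds for every $M$, because $I-M^TM$ is symmetric.

\section{Preconditioned Cholesky-QR}\label{s_pre}
We recall the algorithm (Section~\ref{s_exact}), state the theorem
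(Section~\ref{s_pert}), and prove it (Section~\ref{s_proof}).

\subsection{The algorithm in exact arithmetic}\label{s_exact}
Algorithm~\ref{alg} defines the exact quantities $A_1$ and $R_2$.

\begin{algorithm}[ht]
\caption{Preconditioned Cholesky-QR}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A\in\real^{m\times n}$ of rank $n$, and nonsingular $R_s\in\real^{n\times n}$
\ENSURE $A=QR$ with $Q^TQ=I$
\STATE $A_1=AR_s^{-1}$
\STATE $G_1=A_1^TA_1$
\STATE $G_1=R_2^TR_2$ \qquad\COMMENT{Cholesky factorization}
\STATE $Q=A_1R_2^{-1}$
\STATE $R=R_2R_s$
\end{algorithmic}
\end{algorithm}

Throughout, we abbreviate
\[
\kappa\equiv\kappa(A_1),\qquad \eta\equiv\frac{\|A_1\|\|R_s\|}{\|A\|}.
\]
Since $\|R_2y\|=\|A_1y\|$ for all $y$, we have $\kappa(R_2)=\kappa$.
Taking norms in $A=A_1R_s$ and $R_s=A_1^{\dagger}A$ shows that $1\leq\eta\leq\kappa$.

\subsection{Perturbation analysis}\label{s_pert}
The model of \cite{GI} has an input error $E$, and errors $E_s,E_1,E_2,E_3,E_4$
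for the five lines of Algorithm~\ref{alg}, in this order. Computed quantities
carry a hat.

\begin{theorem}[Theorem 3.1 in \cite{GI}]\label{t_main}
Let $A\in\real^{m\times n}$ have rank $n$, let $R_s\in\real^{n\times n}$ be
nonsingular, and let $E_1,E_2\in\real^{n\times n}$ be symmetric. Suppose that
\begin{align}
\hA&=(A+E+E_s)R_s^{-1}, &
\epsilon_A&\equiv\frac{\|E\|}{\|A\|},\quad
\epsilon_s\equiv\frac{\|E_s\|}{\|A_1\|\|R_s\|},\label{m_0}\\
\hG&=\hA^T\hA+E_1, & \epsilon_1&\equiv\|E_1\|/\|\hA\|^2,\label{m_1}\\
\hG+E_2&=\hR_2^T\hR_2, & \epsilon_2&\equiv\|E_2\|/\|\hG\|,\label{m_2}\\
\hQ\hR_2&=\hA+E_3, & \epsilon_3&\equiv\|E_3\|/\|\hA\|,\label{m_3}\\
\hR&=\hR_2R_s+E_4, & \epsilon_4&\equiv\|E_4\|/\|\hR_2R_s\|.\label{m_4}
\end{align}
Set $\epsilon_F\equiv(\epsilon_A+\epsilon_s)\kappa(R_s)$ and
\begin{align*}
\gamma_1&\equiv(1+\epsilon_F)^2\bigl(\epsilon_1+(1+\epsilon_1)\epsilon_2
+2\epsilon_3+\epsilon_3^2\bigr),\\
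\gamma_2&\equiv2\epsilon_F+\epsilon_F^2
+(1+\epsilon_F)^2\bigl(\epsilon_1+(1+\epsilon_1)\epsilon_2\bigr),\\
\gamma_3&\equiv\epsilon_4(1+\epsilon_F)(1+\epsilon_3).
\end{align*}
If $\kappa^2\gamma_2<1$, then the symmetric matrix $\hG+E_2$ is positive definite, and
\begin{align}
\kappa(\hR_2)&\leq\kappa(R_2)\sqrt{\frac{1+\gamma_2}{1-\kappa^2\gamma_2}},\label{b_cond}\\
\|I-\hQ^T\hQ\|&\leq\frac{\kappa^2\gamma_1}{1-\kappa^2\gamma_2},\label{b_orth}\\
\frac{\|A-\hQ\hR\|}{\|A\|}&\leq\epsilon_A+\bigl(\epsilon_s+(1+\epsilon_F)\epsilon_3\bigr)\eta
+\gamma_3\sqrt{\frac{1+\gamma_2}{1-\kappa^2\gamma_2}}\;\eta\,\kappa.\label{b_res}
\end{align}
\end{theorem}

\subsection{Proof of Theorem~\ref{t_main}}\label{s_proof}
Put $\beta\equiv1+\epsilon_F$ and
$\delta\equiv\beta^2(\epsilon_1+(1+\epsilon_1)\epsilon_2)$.
For $x\in\real^n$ with $\|x\|=1/\|A_1\|$, consider the four lengths
\[
a\equiv\|A_1x\|,\qquad b\equiv\|\hA x\|,\qquad
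r\equiv\|\hR_2x\|,\qquad q\equiv\|\hQ\hR_2x\|.
\]
Then $1/\kappa\leq a\leq1$. Maxima and minima below are taken over all such $x$.

\begin{enumerate}
\item \emph{Compare each length with $b$.}
By (\ref{m_0}) and $\|A\|\leq\|A_1\|\|R_s\|$,
\[
\|\hA-A_1\|\leq(\|E\|+\|E_s\|)\|R_s^{-1}\|\leq\epsilon_F\|A_1\|,
\qquad\text{so}\qquad b\leq\|\hA\|\|x\|\leq\beta.
\]
By (\ref{m_1})--(\ref{m_3}) we have $\|\hG\|\leq(1+\epsilon_1)\|\hA\|^2$,
$\;r^2-b^2=x^T(E_1+E_2)x$, and $|q-b|\leq\|E_3x\|$. Therefore
\begin{equation}\label{e_scalar}
|a-b|\leq\epsilon_F,\qquad |r^2-b^2|\leq\delta,\qquad |q-b|\leq\beta\epsilon_3.
\end{equation}

\item \emph{Eliminate $b$.}
Factoring a difference of squares gives
\begin{equation}\label{e_gamma}
\begin{aligned}
|r^2-a^2|&\leq\delta+|a-b|\,(a+b)\leq\delta+\epsilon_F(2+\epsilon_F)=\gamma_2,\\
|r^2-q^2|&\leq\delta+|q-b|\,(q+b)\leq\delta+\beta^2\epsilon_3(2+\epsilon_3)=\gamma_1.
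\end{aligned}
\end{equation}
The first line implies $0<\kappa^{-2}-\gamma_2\leq r^2\leq1+\gamma_2$.
Since $r^2=x^T(\hG+E_2)x$, the matrix $\hG+E_2$ is positive definite and $\hR_2$
is nonsingular. Thus $y=\hR_2x/r$ runs through all unit vectors, and
$\|\hQ y\|=q/r$. By (\ref{e_facts}),
\[
\kappa(\hR_2)=\frac{\max r}{\min r}\leq\sqrt{\frac{1+\gamma_2}{\kappa^{-2}-\gamma_2}},
\qquad
\|I-\hQ^T\hQ\|=\max\frac{|r^2-q^2|}{r^2}\leq\frac{\gamma_1}{\kappa^{-2}-\gamma_2}.
\]
These are (\ref{b_cond}) and (\ref{b_orth}).

\item \emph{Add up the residual.}
Equations (\ref{m_4}), (\ref{m_3}) and (\ref{m_0}) give
$\hQ\hR-A=E+E_s+E_3R_s+\hQ E_4$. With $\|\hA\|\leq\beta\|A_1\|$ and
$\|\hR_2\|=\|A_1\|\max r$, it follows that
\begin{equation}\label{e_res}
\frac{\|A-\hQ\hR\|}{\|A\|}\leq\epsilon_A+(\epsilon_s+\beta\epsilon_3)\eta
+\epsilon_4\,\eta\,\|\hQ\|\max r.
\end{equation}
Since $\|\hQ\|=\max(q/r)\leq\beta(1+\epsilon_3)/\min r$, the last term is at most
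$\gamma_3\,\eta\,\kappa(\hR_2)$. Now (\ref{b_cond}) gives (\ref{b_res}).\qed
\end{enumerate}

We add three comments.
\begin{enumerate}
\item Steps 2--7 of the proof in \cite{GI} analyze the Cholesky factor and the
orthonormal factor by separate matrix calculations. The two lines of
(\ref{e_gamma}) take their place, and differ only in the exchange of $a$ and $q$.
This is possible because $\hQ$ is tested on the vector $\hR_2x$, where
(\ref{m_3}) gives its action directly.
\item The lower bound on $r^2$ uses only the expression $x^T(\hG+E_2)x$. Hence
the proof of positive definiteness does not presuppose that $\hR_2$ exists.
\item As noted in \cite{GI}, the choice $R_s=I$, $E_s=0$, $E_4=0$ gives the
result for basic Cholesky-QR \cite[Theorem 2.2]{GI}.
\end{enumerate}

\section{Worst case of preconditioned Cholesky-QR}\label{s_worst}
We sharpen the bounds (Section~\ref{s_sharp}), and show that the passage to the
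scalar inequalities (\ref{e_scalar}) loses nothing for the condition number and
the deviation from orthonormality (Section~\ref{s_attain}).

\subsection{Sharper perturbation bounds}\label{s_sharp}
Step 2 above replaces $b$ by its largest value in the numerator of
$|r^2-q^2|/r^2$, although the denominator is small only when $b$ is small.
It suffices to keep $b$ in both places.

\begin{theorem}\label{t_sharp}
In Theorem~\ref{t_main}, replace the hypothesis $\kappa^2\gamma_2<1$ by
\[
\rho\equiv\kappa^{-1}-\epsilon_F>\sqrt{\delta},
\]
with $\beta$ and $\delta$ as in Section~\ref{s_proof}, and set
$\omega\equiv(\rho+\beta\epsilon_3)/\sqrt{\rho^2-\delta}$.
Then $\hG+E_2$ is positive definite, and
\begin{align}
\kappa(\hR_2)&\leq\sqrt{\frac{\beta^2+\delta}{\rho^2-\delta}},\label{w_cond}\\
\|I-\hQ^T\hQ\|&\leq\omega^2-1,\label{w_orth}\\
\frac{\|A-\hQ\hR\|}{\|A\|}&\leq\epsilon_A+
\Bigl(\epsilon_s+\beta\epsilon_3+\epsilon_4\,\omega\sqrt{\beta^2+\delta}\Bigr)\eta.
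\label{w_res}
\end{align}
\end{theorem}

\begin{proof}
Neither step 1 of Section~\ref{s_proof} nor (\ref{e_res}) uses $\kappa^2\gamma_2<1$.
Step 1 gives $\rho\leq b\leq\beta$, hence $0<\rho^2-\delta\leq r^2\leq\beta^2+\delta$.
This proves definiteness and (\ref{w_cond}). Again by (\ref{e_scalar}),
\[
\frac{|r^2-q^2|}{r^2}\leq\frac{\delta+\beta\epsilon_3(2b+\beta\epsilon_3)}{b^2-\delta}
=\frac{(1+\beta\epsilon_3/b)^2}{1-\delta/b^2}-1\leq\omega^2-1,
\]
where the last inequality uses $b\geq\rho$. This proves (\ref{w_orth}).
In particular $\|\hQ\|\leq\omega$, and (\ref{e_res}) gives (\ref{w_res}).
\end{proof}

Theorem~\ref{t_sharp} contains Theorem~\ref{t_main}. Indeed, $\kappa^2\gamma_2<1$
implies $\epsilon_F\leq\gamma_2<\kappa^{-1}$, so that
\[
0<\rho\leq\beta,\qquad \rho^2-\delta\geq\kappa^{-2}-\gamma_2>0,\qquad
\beta^2+\delta=1+\gamma_2.
\]
Consequently $\omega^2-1\leq\gamma_1/(\kappa^{-2}-\gamma_2)$ and
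$\epsilon_4\omega\leq\gamma_3/\sqrt{\kappa^{-2}-\gamma_2}$.

Expanding (\ref{w_orth}) and (\ref{w_res}) for fixed $A$ and $R_s$ shows what is gained.

\begin{corollary}[First-order form of Theorem~\ref{t_sharp}]\label{c_first}
Up to terms of second order in the errors,
\[
\|I-\hQ^T\hQ\|\lesssim(\epsilon_1+\epsilon_2)\kappa^2+2\epsilon_3\kappa,
\qquad
\frac{\|A-\hQ\hR\|}{\|A\|}\lesssim\epsilon_A+(\epsilon_s+\epsilon_3+\epsilon_4)\eta.
\]
\end{corollary}

Compared with \cite[Theorem 3.1 and Corollary 3.2]{GI}, a factor $\kappa$
disappears from $\epsilon_F$ in the hypothesis, from $\epsilon_3$ in the deviation
from orthonormality, and from $\epsilon_4$ in the residual.

\subsection{Attainment of the bounds}\label{s_attain}
Prescribe $\kappa\geq1$ and nonnegative
$\epsilon_A,\epsilon_s,\epsilon_1,\epsilon_2,\epsilon_3$.
Let $A=\diag(1,1/\kappa)$, $R_s=I$, $J=\diag(1,-1)$, and
\[
E=\epsilon_AJ,\quad E_s=\epsilon_sJ,\quad E_1=\beta^2\epsilon_1J,\quad
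E_2=\beta^2(1+\epsilon_1)\epsilon_2J,\quad E_3=\beta\epsilon_3I.
\]
Then $\hA=\diag(\beta,\rho)$ has norm $\beta$, and $\|\hG\|=\beta^2(1+\epsilon_1)$,
so the errors have the prescribed relative sizes. Moreover,
\[
\hG+E_2=\diag(\beta^2+\delta,\;\rho^2-\delta).
\]
\begin{enumerate}
\item If $\rho>\sqrt{\delta}$, then $\hR_2$ is the square root of this matrix, and
$\hQ$ is diagonal with second entry~$\omega$. Equality holds in both
(\ref{w_cond}) and (\ref{w_orth}).
\item If $0\leq\rho\leq\sqrt{\delta}$, then $\hG+E_2$ is not positive definite.
If $\rho<0$, this already happens for smaller errors with
$\epsilon_A+\epsilon_s=1/\kappa$.
\end{enumerate}
Thus, given only $\kappa$ and upper bounds on
$\epsilon_F,\epsilon_1,\epsilon_2,\epsilon_3$, neither the hypothesis of
Theorem~\ref{t_sharp} nor the bounds (\ref{w_cond}) and (\ref{w_orth}) can be
improved. We make no such claim for (\ref{w_res}).

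\end{document}
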